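# Without Faithfulness, Deciding Whether Markov Blanket and Spousal Tests Certify a Gaussian I-map Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the stopping rule of the hybrid structure learner of Schulte, Frigo and Greiner. Their search stops adding edges once Markov blanket and spousal tests reveal no dependency that the graph fails to represent. We call a directed acyclic graph (DAG) *certified* if the tests for that graph alone guarantee that it is an I-map, for every nonsingular Gaussian distribution, faithful or not. We prove three results. (1) Deciding whether a DAG is certified is ∀ℝ-complete, and hence coNP-hard. This holds even for four-layer DAGs on which the tests always suffice for faithful distributions. (2) A DAG with $n$ nodes and $2n-6$ edges can pass all its tests on a Gaussian whose I-maps all have $\Omega(n^2)$ edges. (3) There are certified DAGs whose tests need $2^{2^{\Omega(n)}}$ samples to detect an unrepresented partial correlation of $1/2$, although the covariance matrix has polynomial condition number.

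## 1 Introduction

A Bayes net structure makes a list of conditional independence claims, one for each of its d-separations [11]. The structure is an I-map of a distribution if all of these claims are true. The list can be exponentially long, so a learner that relies on statistical tests checks a few claims and infers the rest. In this paper we examine that inference for Gaussian distributions.

Schulte, Frigo and Greiner [14] propose an economical choice of claims. Each node is tested against every node outside its Markov blanket, given the blanket. Two nonadjacent nodes with a common child are tested given their neighbors that are children of neither. Their algorithm, IGES, lets greedy equivalence search (GES) add an edge only if the edge accounts for a dependency found by a test. Their Proposition 1 states that, for a target given by a DAG, the result is an I-map in the sample size limit.

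**Motivation**

Unconstrained GES has a stronger guarantee. In the limit it returns an I-map of any distribution with the composition property [4], which every Gaussian has. It is natural to hope that Markov blanket and spousal tests can also do without faithfulness. Failing that, one would like a graphical criterion that tells the user, from the output graph, whether its tests can be trusted. We show that the tests can fail, and that no efficient criterion exists unless P = NP.

Our results concern the tests that belong to a single graph. IGES also remembers dependencies found at earlier graphs, and we make no claim about which graphs a particular run visits.

**Overview of the Construction**

The difficulty in proving hardness is that the input is only a DAG. We cannot require any dependency, and each missing edge supplies just one equation, so the constraints never outnumber the unknowns.

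We use *probe* nodes whose constraints form a homogeneous linear system. A probe can depend on the other variables only if the determinant of its system vanishes, and this determinant encodes one polynomial equation. The probes jointly hold together a chain of correlations that the DAG does not represent. If one probe is inactive, the chain breaks, and every unrepresented correlation is forced to zero. Thus the tests can be fooled exactly when all the equations have a common solution.

Section 2 fixes notation. Section 3 describes the tests and the construction, and proves the completeness theorem. Section 4 measures the failures in edges and in samples.

**Contributions**

(1) We determine the complexity of deciding whether a DAG is certified (Theorem 8). (2) It follows that it is ∀ℝ-complete to decide whether a given list of d-separations, one per missing edge, implies all the others for Gaussians (Corollary 9). (3) We give a quadratic lower bound on the number of edges that the tests can miss (Proposition 10). (4) We give a doubly exponential lower bound on the sample size that they need on some certified DAGs (Theorem 11).

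**Related Work** *Bases for DAG Models.* Pearl and Meshkat [12] call a set of vanishing partial correlations a *basis* if it implies all those entailed by the DAG. They observe that an arbitrary choice of one separator per missing edge can fail, and they give a sufficient condition. Shipley's basis [15] conditions each nonadjacent pair on the parents of both nodes. To our knowledge, no hardness result for recognizing a basis has been published. Kenig [9] shows that the standard recursive basis is also robust: the conditional mutual information of any d-separation is at most the sum of those in the basis. Theorem 11 shows how far other bases can be from this behavior.

*Gaussian Implication Problems.* The closest complexity result is due to Boege [3], who proves that the validity of Gaussian independence inference rules is ∀ℝ-complete. His rules have freely chosen premises and a disjunction as their conclusion, so his reduction can require many quantities to be nonzero. Our theorem strengthens his. All our premises are d-separations of one DAG and are determined by that DAG, and the conclusion can be a single further d-separation. Drton et al. [5] study the opposite situation, where a statement is added to those of a DAG. We take from Abrahamsen et al. [1] the idea of simulating multiplication by addition and inversion.

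*Structure Learning.* Nandy et al. [10] show that restricting the moves of GES can destroy its consistency. Franquesa Monés et al. [8] bound the number of tests needed to identify the equivalence class of a faithful target. We consider the weaker goal of verifying an I-map, without faithfulness.

## 2 Basic Definitions

We assume familiarity with d-separation [11, 16]. All distributions are Gaussian, with mean zero and positive definite covariance matrix $\Sigma$, on a set $\mathbf V$ of $n$ variables. The **concentration matrix** is $K=\Sigma^{-1}$. A DAG $G$ is an **I-map** of a distribution if every d-separation of $G$ is a conditional independence. The distribution is **faithful** to $G$ if its conditional independencies are exactly the d-separations of $G$.

We write $Pa(X)$ for the parents of $X$. Two nonadjacent nodes with a common child are **proper spouses**. The **Markov blanket** $MB(X)$ consists of the neighbors and proper spouses of $X$. Any two nonadjacent nodes $X,Y$ are d-separated by $Pa(X)\cup Pa(Y)$. They are d-separated by $\mathbf V-\{X,Y\}$ if and only if $Y\notin MB(X)$.

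The **residual** of $X$ on a set $\mathbf Q$ is $X-E[X\mid\mathbf Q]$. We use three standard facts.

- $X\perp\!\!\!\perp Y\mid\mathbf Q$ holds if and only if the residual of $X$ on $\mathbf Q$ is uncorrelated with $Y$.
- The residual of $X$ on all other variables is $\sum_Y K_{XY}Y/K_{XX}$.
- $G$ is an I-map if and only if the residuals of the nodes on their parents are pairwise uncorrelated.

The class **∃ℝ** consists of the problems that reduce in polynomial time to the truth of existential sentences over the ordered field of reals. The solvability of systems of equations of the forms $x=1$, $x+y=z$ and $xy=z$ is complete for ∃ℝ. The complementary class **∀ℝ** contains coNP; see [13].

## 3 Design of DAGs That Are Hard to Certify

We first state what the tests check, then encode polynomial equations in a DAG, and finally analyze the encoding.

### 3.1 The Statistical Tests

Following [14], let $NC(X,Y)$ be the set of nodes that are adjacent to $X$ or $Y$ and are children of neither. The hypotheses considered there for a graph $G$ are of three kinds.

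1. *Markov blanket hypotheses:* $X\perp\!\!\!\perp Y\mid MB(X)$, for $Y\notin MB(X)\cup\{X\}$.
2. *Spousal hypotheses:* $X\perp\!\!\!\perp Y\mid NC(X,Y)$, for proper spouses $X,Y$.
3. *SIN hypotheses:* $X\perp\!\!\!\perp Y$ and $X\perp\!\!\!\perp Y\mid\mathbf V-\{X,Y\}$, for all pairs.

A rejection counts against $G$ only if $G$ entails the hypothesis. So let $\mathrm{Tests}(G)$ be the set of these hypotheses that are d-separations of $G$. A distribution **passes** if it satisfies all of them. We say that $G$ is **certified** if it is an I-map of every Gaussian that passes.

If a directed path of two edges joins proper spouses $X$ and $Y$, then $NC(X,Y)$ does not separate them and the pair goes untested. We do not exploit this gap. Call $G$ **spouse-separated** if it has no such path. In that case $NC(X,Y)=Pa(X)\cup Pa(Y)$ for all proper spouses, and every nonadjacent pair has a hypothesis in $\mathrm{Tests}(G)$. All the DAGs that we construct are spouse-separated.

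**Lemma 1** *The Markov blanket hypotheses hold if and only if $K_{XY}=0$ for all $Y\notin MB(X)\cup\{X\}$. So they are equivalent to the fully conditional SIN hypotheses in $\mathrm{Tests}(G)$.*

*Proof.* The hypotheses for $X$ say that its residual on $MB(X)$ is uncorrelated with every other variable. This means that it equals the residual of $X$ on all other variables. ∎

For faithful targets there is nothing to decide. The next proposition is included for contrast. It uses the familiar technique of linearizing at the identity matrix (cf. [6, 7]).

**Proposition 2** *Let $G$ be spouse-separated. If a Gaussian is faithful to some DAG $G^*$ and passes $\mathrm{Tests}(G)$, then $G$ is an I-map of it.*

*Proof.* Choose one hypothesis in $\mathrm{Tests}(G)$ for each nonadjacent pair. Let $\Psi(\Sigma)$ list the variances, the covariances of adjacent pairs, and the chosen conditional covariances. The derivative of $\Psi$ at $I$ is the identity, so $\Psi$ is injective near $I$.

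By the inverse function theorem, linear models on $G$ with covariance near $I$ attain all nearby values of the first two groups of coordinates. Their third group is zero. Hence $G$ is an I-map of every passing $\Sigma$ close enough to $I$.

Every Gaussian faithful to $G^*$ passes. Such Gaussians exist arbitrarily close to $I$, because the unfaithful parameter values have measure zero [16]. So every d-separation of $G$ is one of $G^*$. ∎

The next lemma lets us choose which kind of test each missing edge receives. Let $H$ be a DAG on a node set $\mathbf N$, with no directed path of two edges. Let $F$ be a set of nonadjacent pairs that have no common child in $H$. A Gaussian on $\mathbf N$ is **admissible** if it satisfies the following conditions.

- **(K)** $K_{XY}=0$ for every pair in $F$.
- **(P)** $X\perp\!\!\!\perp Y\mid Pa_H(X)\cup Pa_H(Y)$ for every nonadjacent pair outside $F$.

An **extension** of $(H,F)$ is a DAG obtained by adding a root $O$ that is a parent of every node in $\mathbf N$, and some sinks with nonempty parent sets in $\mathbf N$. The sinks are chosen so that a nonadjacent pair of $H$ has a common child in the extension exactly when it is not in $F$.

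**Lemma 3** *An extension $G$ is spouse-separated. It is certified if and only if $H$ is an I-map of every admissible Gaussian.*

*Proof.* The proper spouses of $G$ are the nonadjacent pairs of $H$ outside $F$. No directed path of two edges joins two nodes of $\mathbf N$, so $NC(X,Y)=\{O\}\cup Pa_H(X)\cup Pa_H(Y)$. The spousal hypotheses are therefore the conditions (P) for the law of $\mathbf N$ given $O$.

Since $O$ is an ancestor of every other node, $\mathrm{Tests}(G)$ contains no marginal hypothesis. By Lemma 1, the remaining hypotheses say that $K$ vanishes between each added sink and its nonparents, and also on $F$. The first condition says that the density factors as
$$p(O,\mathbf N)\prod_{\text{added sinks }Y}p(Y\mid Pa(Y)).$$
No pair of $F$ lies in the parent set of a sink. So the second condition then becomes (K) for the law of $\mathbf N$ given $O$.

Under this factorization, $G$ is an I-map if and only if $H$ is an I-map of that conditional law. Finally, every admissible Gaussian arises in this way: take $O$ independent of $\mathbf N$, and let each sink be the sum of its parents plus independent standard noise. ∎

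### 3.2 Encoding Equations in a DAG

A **reciprocal system** has real unknowns $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k$ and $q\ge1$ equations
$$\xi(J_i)\,\eta(J_i')=1,\qquad i=1,\dots,q. \tag{1}$$
Here $J_i$ and $J_i'$ are nonempty subsets of $\{1,\dots,k\}$, and $\xi(J)=\sum_{j\in J}\xi_j$, and likewise for $\eta$.

**Lemma 4** *The solvability of reciprocal systems is ∃ℝ-hard, even when all sets $J_i,J_i'$ have at most two elements.*

*Proof.* Start with equations of the forms $x=1$, $x+y=z$ and $xy=z$. Replace each unknown $x$ by $x^+-x^-$, expand, and move negative terms to the other side. If the original system is solvable, the new one has a positive solution. Otherwise it has no real solution.

Introduce an unknown for each subterm, and replace each $xy=z$ by $(x+y)^2=x^2+y^2+z+z$, again naming subterms. These steps preserve the dichotomy. They leave only the constant 1, equalities, sums and squares.

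Represent the constant 1 by an unknown $o$. Replace $y=x^2$ by
$$s=x+o,\qquad t=x+y,\qquad 1/x=1/s+1/t,$$
with new unknowns $s,t$. For nonzero values these relations imply $y=x^2/o$. They can be satisfied with positive $s,t$ whenever $x,o>0$ and $y=x^2/o$. All relations are now invariant under a common scaling, so a solution in nonzero reals can be scaled to have $o=1$.

For each unknown $x$ introduce $\xi_x,\eta_x$ and the equation $\xi_x\eta_x=1$. After making copies of repeated unknowns, we translate the relations as follows:

| Relation | Equation |
|---|---|
| $x=y$ | $\xi_x\eta_y=1$ |
| $x+y=z$ | $(\xi_x+\xi_y)\eta_z=1$ |
| $1/x=1/s+1/t$ | $\xi_x(\eta_s+\eta_t)=1$ |

The resulting system is solvable if and only if the original one is. ∎

We now build a pair $(H,F)$ from a reciprocal system. The **base** nodes are the vertices of the following undirected tree. We call its edges **links**; they are not edges of $H$.

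```
A_0,…,A_k, C                              B_0,…,B_k, D
      \|/                                      \|/
       L — L' — S_0 — S_1 —  …  — S_q — R' ———  R
                 |     |           |
                T_0   T_1         T_q
```

The **left responses** $A_0,\dots,A_k,C$ are each linked to $L$. The **right responses** $B_0,\dots,B_k,D$ are each linked to $R$. Each $T_h$ is linked to $S_h$. The path from $L$ to $R$ is the **spine**. The base nodes other than responses are **sources**.

The edges of $H$ are, for $0\le j\le k$ and $0\le h\le q$,
$$R\to A_j,\quad T_h\to A_j,\quad L\to B_j,\quad L'\to C,\quad L'\to D,\quad R'\to C,\quad R'\to D .$$
Note that the children of $L$ and of $R$ lie at the opposite end of the tree, and that the nodes $S_h$ have no children.

For each equation $i$, the graph $H$ also has an isolated node $Z_i$, called a **probe**. Its **scope** is
$$\mathbf N_i=\{A_j:j\in J_i\}\cup\{B_j:j\in J_i'\}\cup\{S_{i-1},S_i\}.$$
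The set $F$ consists of the links and of all pairs $\{Z_i,X\}$ with $X\notin\mathbf N_i$. No pair in $F$ is adjacent in $H$ or has a common child in $H$.

To obtain an extension $G$, let $\mathbf V_1,\mathbf V_2$ be the two color classes of the tree. Add the root $O$, and one sink for each of the following parent sets:

- $\mathbf V_1$ and $\mathbf V_2$;
- for each $X\in\mathbf V_1$, the node $X$ together with the nodes of $\mathbf V_2$ not linked to it;
- $\{Z_i,X\}$, for each $i$ and each $X\in\mathbf N_i$.

For the systems of Lemma 4, $G$ has $O(k+q)$ nodes. It has four layers, in the sense that no directed path has more than three edges.

### 3.3 Analysis of the Construction

Consider a Gaussian on the nodes of $H$. For a base node $X$, let $e_X=X-\sum_{P\in Pa_H(X)}\beta_{PX}P$ be its residual on its parents. Rescale the variables so that each $e_X$ has variance 1. Put
$$\Omega=\mathrm{Cov}(e),\qquad M=\Omega^{-1},\qquad t_X=\mathbf 1_X-\sum_{Y:\,X\to Y}\beta_{XY}\mathbf 1_Y,$$
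where $\mathbf 1_X$ is a unit vector. The concentration matrix of the base marginal has entries $t_X^{\top}Mt_Y$.

**Lemma 5** *Up to rescaling of the probes, the Gaussian is admissible if and only if the following conditions hold.*

*(a) $Z_i=\sum_{X\in\mathbf N_i}a_i(X)X+\varepsilon_i$, where the $\varepsilon_i$ are standard normal and independent of each other and of the base.*

*(b) The off-diagonal entries of $\Omega$ vanish outside the links.*

*(c) For each $i$, put $u_i=\sum_{j\in J_i}\beta_{RA_j}a_i(A_j)$ and $v_i=\sum_{j\in J'_i}\beta_{LB_j}a_i(B_j)$. Then*
$$a_i(A_j)+\Omega_{A_jL}\,v_i=0\quad(j\in J_i), \tag{2}$$
$$a_i(B_j)+\Omega_{B_jR}\,u_i=0\quad(j\in J_i'), \tag{3}$$
$$a_i(S_h)+\Omega_{S_hS_{h'}}a_i(S_{h'})+\Omega_{S_hT_h}\sum_{j\in J_i}\beta_{T_hA_j}a_i(A_j)=0\quad(\{h,h'\}=\{i-1,i\}). \tag{4}$$

*(d) $M_{S_{i-1}S_i}+a_i(S_{i-1})a_i(S_i)=0$ for each $i$, and $t_X^\top Mt_Y=0$ for every other link $XY$.*

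*Proof.* Condition (K) for the pairs that contain a probe is equivalent to (a). Given (a), the concentration entry of two base nodes is $t_X^\top Mt_Y+\sum_ia_i(X)a_i(Y)$, where $a_i$ is zero outside $\mathbf N_i$. The only link inside $\mathbf N_i$ is $S_{i-1}S_i$, whose endpoints are childless. So (K) for the links is (d).

Next consider (P) for base nodes. For two sources, or a source and a response, it says $\Omega_{XY}=0$. For a response and one of its parents, this equation holds automatically. Assume these zeros. For two responses $X,Y$, with $\mathbf Q=Pa_H(X)\cup Pa_H(Y)$, the conditional covariance is
$$\Omega_{XY}-\Omega_{X\mathbf Q}\,\Omega_{\mathbf{QQ}}^{-1}\,\Omega_{\mathbf QY}.$$
We claim that the second term vanishes. If both responses are on the left, then $L\notin\mathbf Q$ and so $\Omega_{X\mathbf Q}=0$. The right side is symmetric. If they are on opposite sides, the term is zero or a multiple of $(\Omega_{\mathbf{QQ}}^{-1})_{LR}$. This entry is zero because $S_0\notin\mathbf Q$, which puts $L$ and $R$ in different diagonal blocks of $\Omega_{\mathbf{QQ}}$. Hence (P) for base nodes is (b).

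Finally, (P) for $Z_i$ and $X\in\mathbf N_i$ says $\mathrm{Cov}(Z_i,e_X)=0$. Given (a) and (b), these covariances are the left sides of (2)–(4). ∎

**Lemma 6** *If system (1) has no solution, then $H$ is an I-map of every admissible Gaussian.*

*Proof.* By (b), $\Omega$ is supported on a tree. Cofactor expansion gives, for every link $XY$,
$$M_{XY}=-\Omega_{XY}\det(\Omega_{-X,-Y})/\det\Omega ,$$
where $\Omega_{-X,-Y}$ is the principal submatrix without $X$ and $Y$. So on a link, $M_{XY}=0$ implies $\Omega_{XY}=0$.

*A failed equation turns off its probe.* Define $\xi_j=\Omega_{A_jL}\beta_{RA_j}$ and $\eta_j=\Omega_{B_jR}\beta_{LB_j}$. Equations (2) and (3) give
$$u_i=-\xi(J_i)\,v_i,\qquad v_i=-\eta(J_i')\,u_i.$$
If equation $i$ of (1) fails at $(\xi,\eta)$, then $u_i=v_i=0$. So $a_i$ vanishes on the responses. Since $|\Omega_{S_{i-1}S_i}|<1$, equation (4) then gives $a_i=0$.

*One inactive probe isolates all responses.* By hypothesis some equation $i$ fails. Condition (d) gives $M_{S_{i-1}S_i}=0$, so $\Omega_{S_{i-1}S_i}=0$. Thus $\Omega$ and $M$ are block diagonal, with the left and right responses in different blocks. For a left response $X$, condition (d) reads
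$$0=M_{XL}-\sum_{j=0}^k\beta_{LB_j}M_{XB_j}=M_{XL}.$$
Hence $\Omega_{XL}=0$. The same argument applies on the right.

*Everything else vanishes.* Now $\xi=0$, so every equation fails and every $a_i$ is zero. The rows of $M$ that belong to responses are unit vectors, and linked sources have no common child. So (d) reduces to $M_{XY}=0$ on each remaining link. Therefore $\Omega=I$, and the probes are independent of each other and of the base. ∎

**Lemma 7** *If system (1) has a solution $(\xi,\eta)$, there is an admissible Gaussian in which $S_0$ and $S_1$ have correlation $1/2$.*

*Proof.* We also record size bounds for use in Section 4.2. Let $b$ be the number of base nodes and put $\rho=b^{-3}$. Let $\Omega$ have unit diagonal, the value $1/2$ on spine links, the value $\rho$ on other links, and zero elsewhere.

The spine has $p<b$ nodes. Its tridiagonal matrix has least eigenvalue $1-\cos\frac{\pi}{p+1}\ge2b^{-2}$. The other links contribute a matrix of norm at most $b\rho$. So $\Omega$ is positive definite, with least eigenvalue at least $b^{-2}$.

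Since the tree is bipartite, the spectrum of $\Omega-I$ is symmetric about zero, and the series $M=\sum_{\ell\ge0}(I-\Omega)^\ell$ converges. All walks between two given nodes have the same parity, so no terms cancel. The inverse of the spine matrix has entries of absolute value $2x(p+1-y)/(p+1)\ge1/b$ at positions $x\le y$. Every base node is within one link of the spine. It follows that
$$b^{-7}\le|M_{XY}|\le b^2\ \text{ for all }X,Y,\qquad M_{XY}<0\ \text{ on links}. \tag{5}$$

Draw $e\sim N(0,\Omega)$ and generate the base from $e$ and the coefficients chosen below. No edge of $H$ is a link, so the $e_X$ are indeed the residuals. For $1\le j\le k$ and all $h$, set
$$\beta_{RA_j}=\xi_j/\rho,\qquad\beta_{LB_j}=\eta_j/\rho,\qquad\beta_{T_hA_j}=1 .$$
We choose the remaining coefficients to satisfy (d). The condition for a link involves only edges leaving its endpoints, so later choices do not disturb earlier ones.

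*Links to responses.* For a left response $X$, the quantity $M_{XL}-\sum_{j\ge0}\beta_{LB_j}M_{XB_j}$ does not depend on $X$, by the symmetry of $\Omega$. By (5) we can choose $\beta_{LB_0}$ to make it zero. Choose $\beta_{RA_0}$ in the same way.

*Links $S_hT_h$.* Choose $\beta_{T_hA_0}$ so that $M_{S_hT_h}=\sum_{j\ge0}\beta_{T_hA_j}M_{S_hA_j}$.

*Links at $L'$ and $R'$.* Let $w=Mt_L$, so that $\Omega w=t_L$. We have arranged that $w$ vanishes on the left responses. Row $C$ of $\Omega w=t_L$ gives $w_L=0$. Row $L$ then gives $w_{L'}=2$.

Let $\mathbf Q$ be the set of sources other than $L$ and $R$. The rows in $\mathbf Q$ give $\Omega_{\mathbf{QQ}}w_{\mathbf Q}=-\frac12w_R\mathbf 1_{R'}$, so $2\le\frac12b^2|w_R|$. Row $D$ gives $w_D=-\rho w_R$. Hence
$$|w_D|\ge4b^{-5}. \tag{6}$$
The conditions for the links $LL'$ and $L'S_0$ are
$$2-\beta_{L'D}\,w_D=0,\qquad M_{S_0L'}-\beta_{L'D}M_{S_0D}-\beta_{L'C}M_{S_0C}=0 .$$
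By (5) and (6), the first can be solved for $\beta_{L'D}$ and then the second for $\beta_{L'C}$. The mirror argument determines $\beta_{R'C}$ and $\beta_{R'D}$.

*Probes.* Define $Z_i$ by (a), with
$$a_i(A_j)=-\lambda_i\rho,\qquad a_i(B_j)=\lambda_i\rho\,\xi(J_i),\qquad a_i(S_{i-1})=a_i(S_i)=\tfrac23\lambda_i\rho^2|J_i|$$
on its scope. Since $M_{S_{i-1}S_i}<0$, we can choose $\lambda_i>0$ so that (d) holds on this link.

Now $u_i=-\lambda_i\xi(J_i)$ and $v_i=\lambda_i\xi(J_i)\eta(J_i')$. Equations (3) and (4) hold. The left side of (2) is
$$\lambda_i\rho\,\bigl(\xi(J_i)\eta(J'_i)-1\bigr), \tag{7}$$
which is zero by (1). This is the only place where (1) is used. By Lemma 5 the Gaussian is admissible, and $\Omega_{S_0S_1}=1/2$. ∎

**Theorem 8** *Deciding whether a DAG is certified is ∀ℝ-complete. This remains true for spouse-separated DAGs with four layers, and whether or not the SIN hypotheses are included.*

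*Proof.* For membership, we express the existence of a counterexample by an existential sentence of polynomial size. Quantify over a matrix $\Lambda$ and its inverse, put $\Sigma=\Lambda\Lambda^\top$, and quantify over the regression coefficients needed, subject to their normal equations. Each hypothesis is then a polynomial equation. Failure of the I-map property says that two residuals on parents have nonzero covariance.

For hardness, take the DAG $G$ of Section 3.2. The nodes $S_0$ and $S_1$ are isolated in $H$, so $H$ is not an I-map of the Gaussian of Lemma 7. By Lemmas 3, 6 and 7, $G$ is certified if and only if (1) has no solution. Lemma 4 completes the reduction. On these DAGs the SIN hypotheses are redundant, by Lemma 1 and the presence of $O$. ∎

**Corollary 9** *Given a DAG and exactly one of its d-separations $X\perp\!\!\!\perp Y\mid\mathbf Q_{XY}$ for each nonadjacent pair, it is ∀ℝ-complete to decide whether these imply all its d-separations for Gaussians. The same holds for implying one specified d-separation with a single conditioning variable.*

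*Proof.* Membership is as before. In $G$, use the spousal hypothesis for proper spouses and the fully conditional hypothesis for all other nonadjacent pairs. By Lemma 1 this list is equivalent to $\mathrm{Tests}(G)$. For the second claim, take $S_0\perp\!\!\!\perp S_1\mid O$. ∎

## 4 Quantitative Evaluation of the Stopping Rule

We first ask how wrong a passing graph can be when it is not certified. We then ask how much data the tests need when it is.

### 4.1 Number of Edges

For $k\ge4$, let $G_k$ have the edges
$$O\to U_a,\qquad U_a\to W_a,\qquad U_a\to U^*,\qquad W_a\to W^*\qquad(a=1,\dots,k).$$
This DAG is spouse-separated, with $n=2k+3$ nodes and $2n-6$ edges. We call $\{U_a,W_a\}$ block $a$.

**Proposition 10** *There is a Gaussian that passes $\mathrm{Tests}(G_k)$ and whose every I-map has an edge between every two blocks. Hence $G_k$ is not an I-map, and every I-map has at least $\binom k2=(n-3)(n-5)/8$ edges.*

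*Proof.* Let $E$ be the all-ones $k\times k$ matrix, and put
$$r=-\frac3{(k-2)(k+1)},\qquad\Gamma=(1-r)I+rE .$$
For $k\ge4$ we have $1+(k-1)r>0$, so $\Gamma$ is positive definite. Let $W=\Gamma U+\varepsilon$ with independent $\varepsilon\sim N(0,\Gamma)$. Let every other node be the sum of its parents plus independent standard noise.

The identity
$$(W-\Gamma U)^\top\Gamma^{-1}(W-\Gamma U)=W^\top\Gamma^{-1}W-2U^\top W+U^\top\Gamma U$$
shows that $K$ vanishes outside the Markov blankets of $G_k$. The graph entails no marginal independence. Clearly $U_a\perp\!\!\!\perp U_b\mid O$. Since $\mathrm{Var}(O\mid U_a,U_b)=1/3$,
$$\mathrm{Cov}(W_a,W_b\mid U_a,U_b)=r+r^2\Bigl(k-2+\tfrac{(k-2)^2}3\Bigr)=0 .$$
So the distribution passes.

Now condition on any subset of $\{O,U^*,W^*\}$ and marginalize the rest of that set. The concentration matrix of $(U,W)$ has the form
$$K'=\Delta\otimes I+\Theta\otimes E,\qquad\Delta=\begin{pmatrix}2-r&-1\\-1&\frac1{1-r}\end{pmatrix},\qquad\Theta=\begin{pmatrix}\mu+r&0\\0&\nu+s\end{pmatrix}.$$
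Here $\mu\in\{0,1,-\frac1{k+1},\frac k{k+1}\}$ and $\nu\in\{0,1\}$, and $s>0$ is the off-diagonal entry of $\Gamma^{-1}$. The matrix $\Delta$ is positive definite. Since $-\frac3{10}\le r<0$, the matrix $\Theta$ is invertible.

Suppose that an I-map has no edge between blocks $a$ and $b$. Fix a topological order, and let $X$ be the last of their four nodes, say in block $a$. Let $e$ be the residual of $X$ on its predecessors. Form $K'$ by conditioning on those of $O,U^*,W^*$ that precede $X$.

Let $z=\mathrm{Cov}((U,W),e)$, and let $y$ be the vector of coefficients of $(U,W)$ in $e$. Then $K'z=y$. The vector $z$ vanishes on the predecessors of $X$. The vector $y$ vanishes on the nodes after $X$ and on block $b$.

Write $z_c\in\mathbb R^2$ for block $c$ of $z$. Block $b$ of $K'z=y$ gives $\Theta\sum_cz_c=0$, so $\sum_cz_c=0$. Thus $y_c=\Delta z_c$ for every $c$. For $c\ne a$ the vectors $y_c$ and $z_c$ have disjoint supports, so $z_c^\top\Delta z_c=0$ and $z_c=0$. Then $z_a=0$ as well. This contradicts $\mathrm{Cov}(X,e)>0$. ∎

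### 4.2 Sample Size

A certified DAG that is not an I-map violates one of its hypotheses. The violation can nevertheless be far too small to observe.

**Theorem 11** *There is a constant $c$ with the following property. For every $d\ge1$ there are a certified, spouse-separated DAG $G$ with $n=\Theta(d)$ nodes and a Gaussian with covariance eigenvalues in $[n^{-c},n^c]$ such that:*

*(a) $G$ entails $S_0\perp\!\!\!\perp S_1\mid O$, but this partial correlation is $1/2$;*

*(b) every hypothesis in $\mathrm{Tests}(G)$ holds exactly, except for one whose partial correlation $r$ satisfies $|r|\le n^c\,2^{-2^d}$.*

*Proof.* Consider the equations
$$2y_0=3,\qquad y_{i+1}+2y_i=y_i^2+2\quad(0\le i<d),\qquad y_d=1 .$$
All but the last force $y_i=1+2^{-2^i}$, so there is no solution. The equations already use only the constant 1, sums and squares. Name their subterms and translate them as in Lemma 4. This gives an unsolvable reciprocal system of size $\Theta(d)$. Its DAG $G$ is certified, by Lemmas 3 and 6.

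The values $y_i=1+2^{-2^i}$ yield an assignment with every $\xi_j\in[1,5]$ and $\eta_j=1/\xi_j$. It satisfies all equations except $\xi_{y_d}\eta_o=1$, whose left side is $1+2^{-2^d}$. Apply the construction of Lemma 7 to this assignment. Extend the result as in Lemma 3, with $O$ standard normal. Then (a) holds.

All conditions of Lemma 5 hold except for one instance of (2). This corresponds to the spousal hypothesis for one probe and one response. By (7), its conditional covariance is $\lambda_i\rho\,2^{-2^d}$. Both conditional variances are at least 1.

By (5) and (6), all coefficients $\beta$, $a_i$ and $\lambda_i$ are at most $n^{O(1)}$ in absolute value. This proves (b). The variables are generated from the noise in four rounds: sources and $O$, responses, probes, and sinks. So the linear map from noise to variables and its inverse both have norm $n^{O(1)}$. The noise covariance has eigenvalues in $[b^{-2},2]$, which gives the eigenvalue bound. ∎

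To translate this into a sample size, suppose that each hypothesis in $\mathrm{Tests}(G)$ is tested through its sample partial correlation on $m$ observations, as in [14]. Suppose also that the type I error probabilities sum to at most $\alpha$.

A sample partial correlation given $\mathbf Q$ is distributed as the ordinary sample correlation of $m-|\mathbf Q|$ bivariate normal observations with the same correlation [2]. For $|r|\le1/2$, the KL-divergence of one such observation from the uncorrelated case is $-\frac12\ln(1-r^2)\le r^2$. By Pinsker's inequality, the one false hypothesis is rejected with probability at most its level plus $|r|\sqrt m$.

So the probability of any rejection is at most $\alpha+|r|\sqrt m$. Raising it to $\alpha+0.1$ requires $m\ge2^{2^{\Omega(n)}}$. In contrast, a direct test of $S_0\perp\!\!\!\perp S_1\mid O$ reaches any fixed power below 1 with a sample size that does not depend on $n$.

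## 5 Conclusion and Future Work

This paper examined how far the I-map guarantee of Markov blanket and spousal testing extends. On spouse-separated DAGs the tests suffice for every faithful Gaussian. Without faithfulness they can miss quadratically many edges, and recognizing the DAGs on which they suffice is ∀ℝ-complete. Even on those DAGs they can require doubly exponential samples.

These failures come from the choice of conditioning sets and not from the number of tests. Testing each node against its earlier nonparents in a topological order, given its parents, also takes one test per missing edge, and it always establishes a Gaussian I-map. A hybrid learner can run these tests on its final graph.

Our hard instances have large Markov blankets, and we do not know the complexity of certification for DAGs of bounded degree. It also remains open whether the dependencies that IGES accumulates along its search path can make up for an uncertified final graph.

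## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1), 2022.

[2] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

[3] T. Boege. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589, 2021.

[4] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[5] M. Drton, L. Henckel, B. Hollering, and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

[6] M. Drton and H. Xiao. Smoothness of Gaussian conditional independence models. arXiv:0910.5447, 2009.

[7] R. J. Evans. Model selection and local geometry. *Annals of Statistics*, 48(6), 2020.

[8] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

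[9] B. Kenig. Approximate implication with d-separation. In *UAI*, 2021.

[10] P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46(6A):3151–3183, 2018.

[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] J. Pearl and P. Meshkat. Testing regression models with fewer regressors. In *Artificial Intelligence and Statistics*, 1999.

[13] M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.

[14] O. Schulte, G. Frigo, and R. Greiner. A hybrid method for learning edge-minimal Gaussian I-maps. Manuscript.

[15] B. Shipley. A new inferential test for path models based on directed acyclic graphs. *Structural Equation Modeling*, 7(2):206–218, 2000.

[16] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
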